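\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hplus}{\mathbb{C}_+}
\newcommand{\Sn}{\mathbb{S}^{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TN}{\mathrm{TN}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\Prop}{\mathsf{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\spn}{span}

\title{Total Positivity of Iterated Lyapunov Solutions\\ for Companion Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

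\begin{document}

\maketitle

\begin{abstract}
The Lyapunov solution operator of a real Hurwitz companion matrix $A$ of
order $n$ is known to map positive semidefinite matrices to entrywise
nonnegative ones. We ask what is gained by iterating this operator. Let
$2\le r\le n-1$. If the spectrum of $-A$ lies in the sector
$|\arg z|<\pi/(2r)$, we prove that all sufficiently high iterates map every
positive semidefinite matrix to a matrix whose minors of order at most $r$
are nonnegative. The number of iterations has an explicit bound depending
only on $n$ and on the angular margin. The sector condition is also
necessary when $r$ is odd or $A$ has a real eigenvalue, and hence always when
$r=n-1$. For real spectra, the worst-case number of iterations is
asymptotic to $2n/(\sec\frac{\pi}{2r}-1)$ as $n\to\infty$, uniformly in
$r$; for nonnegativity of all minors this gives $16n^3/\pi^2$. The proofs
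rest on two results. A strict common Lyapunov matrix for the first $r$
powers of $-A$ has positive minors up to order $r$, and a
$\bar\partial$-estimate in a weighted Bergman space shows when an iterate
is a common Lyapunov matrix for these powers.
\end{abstract}

\section{Introduction}

For a Hurwitz matrix $A\in\R^{n\times n}$, the Lyapunov equation
$A^\top X+XA=-R$ evaluates quadratic costs along the trajectories of
$\dot x=Ax$. Using each solution as the next forcing term is the classical
way of evaluating time-weighted costs \cite{MacFarlane}. Indeed, the
recursion
\begin{equation}\label{eq:recursion}
 A^\top X_k+X_kA=-X_{k-1},\qquad X_0=R,
\end{equation}
has the solution
\begin{equation}\label{eq:integral}
 X_k=X_k(R)=\int_0^\infty\frac{t^{k-1}}{(k-1)!}\,e^{A^\top t}Re^{At}\,dt,
 \qquad k\ge1 .
\end{equation}
We study these matrices when
\begin{equation}\label{eq:companion}
A=\begin{bmatrix}
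0&1&&\\
&\ddots&\ddots&\\
&&0&1\\
-\sigma_n&\cdots&-\sigma_2&-\sigma_1
\end{bmatrix}
\end{equation}
is the companion matrix of a real Hurwitz polynomial
$a(s)=s^n+\sigma_1s^{n-1}+\dots+\sigma_n$.

Fortuna conjectured that $X_1(R)$ is entrywise nonnegative whenever
$R\succeq0$. Ferrante \cite{FerranteA} proved this for real spectra. The
general case was settled by Ferrante \cite{FerranteB} and by Wang, Colaneri
and Chen \cite{WCC}, in both papers through a positivity property of the
adjugate of an accretive matrix. The conclusion does not extend from entries
to minors: \cite{FerranteA} gives an example with real spectrum and a
negative minor of order two. That paper obtains nonnegativity of all minors
when the spectrum is real and simple and $R=qq^\top$, with $q$ in a cone
generated by eigenvectors of $A^\top$.

We leave $R\succeq0$ arbitrary and ask a different question. One step of
\eqref{eq:recursion} makes the entries nonnegative. \emph{Do further steps
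make the larger minors nonnegative, and how many steps are needed?} To our
knowledge this has not been considered. Say that $A$ has property
$\Prop(k,r)$ if, for every $R\succeq0$, all minors of $X_k(R)$ of order at
most $r$ are nonnegative. The theorem of \cite{FerranteB,WCC} says that
$\Prop(1,1)$ always holds. Since $X_{k+1}(R)=X_k(X_1(R))$, property
$\Prop(k,r)$ implies $\Prop(k+1,r)$.

For $2\le r\le n-1$ the answer depends on the angle
\[
 \theta(A):=\max\{|\arg\mu|:\ \mu\text{ is an eigenvalue of }-A\}.
\]
We prove that $\Prop(k,r)$ holds whenever
\begin{equation}\label{eq:simple-bound}
 \theta(A)<\frac{\pi}{2r}
 \qquad\text{and}\qquad
 k>2+\left(\frac{2\sqrt n+\pi/2}{\pi/(2r)-\theta(A)}\right)^{2}.
\end{equation}
This bound does not involve the moduli, the separation or the
multiplicities of the eigenvalues. If $r$ is odd or $A$ has a real
eigenvalue, then no $k$ works when $\theta(A)\ge\pi/(2r)$. Thus some iterate
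makes all minors nonnegative for every $R\succeq0$ if and only if
$\theta(A)<\pi/(2n-2)$. Finally, the least $k$ for which all Hurwitz
companion matrices of order $n$ with real spectrum have $\Prop(k,r)$ is
\[
 (1+o(1))\,\frac{2n}{\sec\frac{\pi}{2r}-1}
 \qquad(n\to\infty,\text{ uniformly in }2\le r\le n-1).
\]
This is about $4.83\,n$ for minors of order two and $16n^3/\pi^2$ for all
minors.

The argument has an algebraic part and an analytic part. The algebraic part
shows that a strict common Lyapunov matrix for $-A,\dots,(-A)^r$ has positive
minors up to order $r$. Its case $r=1$ is another proof of Fortuna's
conjecture, and it extends the adjugate lemma of \cite{FerranteB,WCC} to
higher minors. It is similar in spirit to Schoenberg's theorem
\cite{Schoenberg}, in which a sector of half-angle $\pi/(r+1)$ for the zeros
of a polynomial controls the minors of its Toeplitz matrix. The analytic
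part is a positivity theorem for the matrices
$[(\mu_p^j+\bar\mu_q^j)/(\mu_p+\bar\mu_q)^k]$. For $k=1$ and positive nodes
these are Kwong matrices, which are indefinite when $j>1$ and the nodes are
not all equal \cite{BhatiaJain}.

Section~\ref{sec:aux} contains a test for minors and the analytic estimate.
Section~\ref{sec:powers} treats common Lyapunov matrices for powers.
Section~\ref{sec:sector} establishes the sector condition, and
Section~\ref{sec:number} finds the asymptotic number of iterations.
Interpretations and open questions are in Sections~\ref{sec:interpretation}
and~\ref{sec:conclusions}.

{\bf Notation.}
We write $\Sn$ for the real symmetric matrices of order $n$, $\succeq$ and
$\succ$ for the semidefinite and definite orders, $\eps_1,\dots,\eps_n$ for
the canonical basis, and $\Hplus$ for the open right half-plane. A real
matrix $B$ is \emph{accretive} if $B+B^\top\succeq0$. The minor of $G$ with
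row set $I$ and column set $J$, both in increasing order, is $G(I,J)$. An
\emph{interval} is a set of consecutive integers, and $Kp$ abbreviates
$K\cup\{p\}$. A matrix is $\TN_r$ (respectively $\TP_r$) if all its minors
of order at most $r$ are nonnegative (respectively positive). The letter $A$
always denotes a real Hurwitz companion matrix \eqref{eq:companion}, and
\[
 M:=-A,\qquad \cL_j(X):=(M^j)^\top X+XM^j .
\]
The Horner polynomials $h_p(s):=s^{n-p}+\sigma_1s^{n-p-1}+\dots+\sigma_{n-p}$,
with $h_n=1$, satisfy $h_p(A)\eps_n=\eps_p$.

\section{Auxiliary results}\label{sec:aux}

Fekete's criterion \cite[Chapter 2]{Pinkus} deduces the positivity of all
minors from that of the contiguous ones. We need a variant in which only
contiguous minors near the diagonal are known. The proof uses the usual
three-term identities; see \cite{BCM} for related tests and \cite{KP,STW}
for the minors that occur when $r=1$.

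\begin{lemma}\label{lem:fekete}
Let $G\in\Sn$ and $r\ge1$. Suppose that $G(I,J)>0$ for all intervals $I,J$
of equal size with $|\min I-\min J|\le r$. Then every minor of $G$ of order
at least $n-r$ is positive.
\end{lemma}

\begin{proof}
For index sets with $|I|=|J|=m\ge1$, let $[\alpha,\beta]$ be the smallest
interval containing $I\cup J$. Define the width $w:=\beta-\alpha+1$ and the
spread $s:=(\max I-\min I)+(\max J-\min J)$. Call the pair admissible if
$w-m\le r$. All pairs with $m\ge n-r$ are admissible. We show that
$G(I,J)>0$ for admissible pairs, by lexicographic induction on $(w,w-m,s)$.
If $I$ and $J$ are both intervals, then $|\min I-\min J|=w-m$ and the
hypothesis applies. Otherwise $2\le m<w$, and there are two cases.

\medskip
\noindent\textit{Case 1: both $I$ and $J$ contain $\alpha$ and $\beta$.}
Choose $p\in[\alpha,\beta]\setminus I$ and $q\in[\alpha,\beta]\setminus J$,
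and set $K:=I\setminus\{\beta\}$, $L:=J\setminus\{\beta\}$. Since
$p,q<\beta$, Sylvester's identity reads
\[
 G(I,J)\,G(Kp,Lq)=G(Ip,Jq)\,G(K,L)+G(Kp,J)\,G(I,Lq).
\]
The pairs $(Kp,Lq)$ and $(K,L)$ have width at most $w-1$ and size at least
$m-1$. The pair $(Ip,Jq)$ has width $w$ and size $m+1$. The pairs $(Kp,J)$
and $(I,Lq)$ have width $w$, size $m$ and smaller spread. All five are
admissible and precede $(I,J)$, so $G(I,J)>0$.

\medskip
\noindent\textit{Case 2: at most one of the sets contains both $\alpha$ and
$\beta$.}
A set containing both is not an interval, because $m<w$. By symmetry we may
therefore assume that $I$ is not an interval and that $J$ contains at most
one of $\alpha,\beta$. Let $i:=\min I$, $l:=\max I$ and
$K:=I\setminus\{i,l\}$. Choose $p\notin I$ with $i<p<l$, and choose
$L\subset J\setminus\{\alpha,\beta\}$ of size $m-1$. Then
\[
 G(I,J)\,G(Kp,L)=G(Kip,J)\,G(Kl,L)+G(Kpl,J)\,G(Ki,L).
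\]
This is the three-term Pl\"ucker relation for the submatrix with rows $Ip$
and columns $J$, with the unit row supported on $J\setminus L$ appended at
the bottom. Each of the three pairs involving $L$ omits $\alpha$ or
$\beta$, so it has width at most $w-1$ and size $m-1$. The pairs $(Kip,J)$
and $(Kpl,J)$ have width at most $w$, size $m$ and smaller spread. Again
all five are admissible and precede $(I,J)$.
\end{proof}

The next lemma uses H\"ormander's theorem \cite[Theorem 2.2.1$'$]{Hormander}
in the following one-variable form, where $z=x+\ii y$,
$\partial=\partial/\partial z$ and $\bar\partial=\partial/\partial\bar z$.
\emph{Let $\psi$ be subharmonic on a domain $\Omega\subset\C$, with
$\partial\bar\partial\psi\ge\rho$ in the sense of distributions for some
continuous $\rho>0$. If $f\in L^2_{\rm loc}(\Omega)$ and the right side of
\eqref{eq:hormander} is finite, then $\bar\partial v=f$ has a solution with}
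\begin{equation}\label{eq:hormander}
 \int_\Omega|v|^2e^{-\psi}\,dx\,dy\le
 \int_\Omega\frac{|f|^2}{\rho}\,e^{-\psi}\,dx\,dy .
\end{equation}
The idea of applying it with a singular weight that agrees with the original
weight away from prescribed zeros comes from the theory of partial Bergman
kernels \cite{Berman,RossSinger}. Our weight is an average of $n$ explicit
radial ones, which makes the estimate uniform in the nodes.

\begin{lemma}\label{lem:pick}
Let the integers $r\ge1$, $k\ge3$ and the angle $\theta\ge0$ satisfy
\begin{equation}\label{eq:condition}
 \theta+\arccos\frac{k-2}{k-2+2n}+\frac{\pi}{2\sqrt{k-2}}<\frac{\pi}{2r}.
\end{equation}
If $\mu_1,\dots,\mu_n\in\Hplus$ are distinct and $|\arg\mu_p|\le\theta$ for
all $p$, then
\[
 \Pi_j:=\left[\frac{\mu_p^j+\bar\mu_q^j}{(\mu_p+\bar\mu_q)^k}\right]_{p,q=1}^n
 \succeq0\qquad(1\le j\le r).
\]
\end{lemma}

\begin{proof}
Fix $j$, and put $\nu:=k-2$ and $\beta:=\frac{\pi}{2r}-\frac{\pi}{2\sqrt\nu}$.
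By \eqref{eq:condition}, $\beta>0$, so $j\le r<\sqrt\nu<k$. Also by
\eqref{eq:condition}, there is $\kappa\in(0,\nu)$ with
\begin{equation}\label{eq:kappa}
 \theta+\arccos\frac{\kappa}{\kappa+2n}<\beta .
\end{equation}

\medskip
\noindent\textit{Step 1: an integral representation.}
Let $d\lambda:=\frac{k-1}{\pi}(2x)^\nu dx\,dy$ on $\Hplus$. For holomorphic
$H$ and $\mu\in\Hplus$,
\[
 H(\mu)=\int H(z)\,(\bar z+\mu)^{-k}\,d\lambda(z)
\]
whenever the integral converges absolutely. Indeed, in the variable
$\zeta=(z-\mu)/(z+\bar\mu)$ this is the mean value property of
$H(z)(z+\bar\mu)^k$ for the probability density
$\frac{k-1}{\pi}(1-|\zeta|^2)^{k-2}$ on the unit disc.

Given $c\in\C^n$, set
\[
 g(z):=\sum_{q=1}^n c_q(z+\bar\mu_q)^{-k},\qquad
 E:=\int|z|^j|g|^2\,d\lambda .
\]
Since $j<k$, each $|z|^j|z+\bar\mu_q|^{-2k}$ is $\lambda$-integrable. Hence
$E<\infty$, and the Cauchy--Schwarz inequality shows that
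\begin{equation}\label{eq:reproducing}
 \int H\bar g\,d\lambda=\sum_p\bar c_pH(\mu_p)
 \quad\text{if $H$ is holomorphic and }\int|H|^2|z|^{-j}d\lambda<\infty .
\end{equation}
The choice $H=z^jg$ gives
\begin{equation}\label{eq:form}
 c^*\Pi_jc=2\,\Re\int z^j|g|^2\,d\lambda .
\end{equation}

\medskip
\noindent\textit{Step 2: discs around the nodes.}
Define
\[
 \tau_p(z):=\frac{|z-\mu_p|^2}{|z+\bar\mu_p|^2}
 =1-\frac{4x\,\Re\mu_p}{|z+\bar\mu_p|^2},\qquad
 \tau_*:=\frac{n}{n+\kappa},
\]
and let $\Delta_p\subset\Hplus$ be the compact disc $\{\tau_p\le\tau_*\}$.
For $z\in\Delta_p$, with $\vartheta=|\arg z|$ and $\phi=|\arg\mu_p|$,
\[
 \frac n\kappa\ge\frac{\tau_p}{1-\tau_p}
 =\frac{|z-\mu_p|^2}{4x\,\Re\mu_p}
 \ge\frac{1-\cos(\vartheta-\phi)}{2\cos\vartheta\cos\phi}
 \ge\frac{\sec(\vartheta-\phi)-1}{2}.
\]
Thus $\cos(\vartheta-\phi)\ge\kappa/(\kappa+2n)$. By \eqref{eq:kappa}, every
$\Delta_p$ lies in the open sector $\Sigma:=\{|\arg z|<\beta\}$.

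\medskip
\noindent\textit{Step 3: the weight.}
The function $F(\tau):=n\log\tau+\kappa\log(1-\tau)$ has its maximum at
$\tau_*$. Hence $U(\tau):=F(\min\{\tau,\tau_*\})-F(\tau_*)$ is nonpositive
and of class $C^1$ on $(0,1)$. Put
\[
 \psi_p:=U(\tau_p)-\kappa\log(2x),\qquad
 \psi:=\frac1n\sum_{p=1}^n\psi_p-(\nu-\kappa)\log(2x)+j\log|z| .
\]
Inside $\Delta_p$, the function $\psi_p$ is $n\log|z-\mu_p|^2$ plus a
harmonic function. Outside, $\partial\bar\partial\psi_p=\kappa/(2x)^2$.
Since $\psi_p$ is $C^1$ across the boundary circle, its Laplacian has no
mass there.

Choose a continuous $\eta:\Hplus\to[0,1]$ that is $0$ on all the discs and
$1$ outside $\Sigma$. Then $\psi$ is subharmonic and
\[
 \partial\bar\partial\psi\ge\rho:=\frac{\nu-\kappa+\kappa\eta}{(2x)^2}>0,
 \qquad e^{-\psi}\ge(2x)^\nu|z|^{-j}.
\]
Outside $\Sigma$ we have $\rho=\nu/(2x)^2$ and $e^{-\psi}=(2x)^\nu|z|^{-j}$.
Near $\mu_p$, the weight $e^{-\psi}$ is at least a positive multiple of
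$|z-\mu_p|^{-2}$.

\medskip
\noindent\textit{Step 4: the estimate.}
Let $\varphi(z)$ be the point of $[-\beta,\beta]$ nearest to $\arg z$, and
set
\[
 \chi(z):=1-e^{\ii j(\varphi(z)-\arg z)} .
\]
This function is bounded and locally Lipschitz, vanishes on $\Sigma$, and
satisfies $|\bar\partial\chi|\le j/(2|z|)$ almost everywhere. Hence
$f:=z^jg\,\bar\partial\chi$ vanishes on $\Sigma$, and
\[
 \frac{|f|^2}{\rho}\,e^{-\psi}
 \le\frac{j^2x^2}{\nu|z|^2}\,|z|^j|g|^2(2x)^\nu
 \le\frac{j^2}{\nu}\,|z|^j|g|^2(2x)^\nu .
\]
By \eqref{eq:hormander}, there is $v$ with $\bar\partial v=f$ and
\begin{equation}\label{eq:v-bound}
 \int|v|^2|z|^{-j}\,d\lambda
 \le\frac{k-1}{\pi}\int|v|^2e^{-\psi}\,dx\,dy\le\frac{j^2}{\nu}E .
\end{equation}
The function $H:=\chi z^jg-v$ is holomorphic, and
$\int|H|^2|z|^{-j}d\lambda<\infty$. Near $\mu_p$ it equals $-v$, so
$|H|^2|z-\mu_p|^{-2}$ is locally integrable, which forces $H(\mu_p)=0$. By
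\eqref{eq:reproducing}, $\int H\bar g\,d\lambda=0$. Therefore, by
\eqref{eq:v-bound} and the Cauchy--Schwarz inequality,
\[
 \left|\int\chi z^j|g|^2\,d\lambda\right|
 =\left|\int v\bar g\,d\lambda\right|\le\frac{j}{\sqrt\nu}E .
\]
On the other hand, $(1-\chi)z^j=|z|^je^{\ii j\varphi}$ has real part at
least $|z|^j\cos(r\beta)$, and
$\cos(r\beta)=\sin\frac{\pi r}{2\sqrt\nu}\ge r/\sqrt\nu$. It follows that
\[
 \Re\int z^j|g|^2\,d\lambda\ge\frac{r-j}{\sqrt\nu}E\ge0 ,
\]
and \eqref{eq:form} completes the proof.
\end{proof}

\section{Common Lyapunov matrices for powers of a companion matrix}
\label{sec:powers}

If $\theta(A)<\pi/(2r)$, there is a matrix $Y\in\Sn$ with
\begin{equation}\label{eq:Y}
 Y\succ0,\qquad \cL_j(Y)\succ0\quad(1\le j\le r).
\end{equation}
To see this, rescale the real Jordan form of $M$ so that $TMT^{-1}$ is close
to a real normal matrix with the same spectrum. The first $r$ powers of that
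normal matrix have positive definite symmetric parts, so $Y=T^\top T$ works.
Each additional power turns out to control one more order of minors.

\begin{theorem}\label{thm:powers}
Let $1\le r\le n-1$ and $X\in\Sn$.
\begin{enumerate}
\item[(i)] If $X\succ0$ and $\cL_j(X)\succ0$ for $1\le j\le r$, then $X$ is
$\TP_r$.
\item[(ii)] If $\theta(A)<\pi/(2r)$, $X\succeq0$ and $\cL_j(X)\succeq0$ for
$1\le j\le r$, then $X$ is $\TN_r$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $P:=X^{-1}$, $v_p:=(-1)^{p-1}\eps_p$ and $G_{pq}:=v_p^\top Pv_q$.
The companion structure gives $M^\top v_p=v_{p+1}$ for $p<n$. Hence, with
$V_j:=[v_1\ \cdots\ v_{n-j}]$,
\[
 [G_{p,q+j}]_{p,q=1}^{n-j}=V_j^\top P(M^j)^\top V_j\qquad(0\le j\le r).
\]
The symmetric part of this matrix is $\frac12V_j^\top P\cL_j(X)PV_j\succ0$,
where $\cL_0(X)=2X$. A real matrix with positive definite symmetric part has
positive principal minors. Thus $G(I,I+j)>0$ for every interval
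$I\subset[1,n-j]$. Since $G$ is symmetric, Lemma~\ref{lem:fekete} shows that
its minors of order at least $n-r$ are positive. As
$G_{pq}=(-1)^{p+q}P_{pq}$, Jacobi's formula for the minors of an inverse
gives
\[
 X(I,J)=\det X\cdot G(J^c,I^c)>0\qquad(|I|=|J|\le r).
\]

(ii) Apply (i) to $X+\delta Y$, with $Y$ as in \eqref{eq:Y}, and let
$\delta\to0^+$.
\end{proof}

For $r=1$, part (ii) is the theorem of \cite{FerranteB,WCC}. The hypotheses
for general $r$ also follow from a single Lyapunov equation.

\begin{corollary}
Let $1\le r\le n-1$ and $\theta(A)<\pi/(2r)$. The solution of $\cL_r(X)=R$ is
$\TP_r$ if $R\succ0$, and $\TN_r$ if $R\succeq0$.
\end{corollary}

\begin{proof}
By continuity it suffices to take $R\succ0$. The spectrum of $B:=M^r$ lies
in $\Hplus$, so $X\succ0$. For $1\le j<r$, the matrix $M^j$ is the principal
power $B^\alpha$ with $\alpha=j/r$, that is,
\[
 M^j=\frac{\sin\pi\alpha}{\pi}\int_0^\infty t^{\alpha-1}C_t\,dt,
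 \qquad C_t:=B(tI+B)^{-1}.
\]
Since $C_t^\top X+XC_t=(tI+B)^{-\top}(tR+2B^\top XB)(tI+B)^{-1}\succ0$, we
get $\cL_j(X)\succ0$, and Theorem~\ref{thm:powers} applies.
\end{proof}

The case $r=1$ of the next statement is the adjugate lemma of
\cite[Lemma 2]{FerranteB} and \cite[Lemma 3.2]{WCC}.

\begin{corollary}
Let $1\le r\le n-1$, and let $B\in\R^{n\times n}$ be such that
$B,B^2,\dots,B^r$ are accretive. Write $\adj(zI+B)=\sum_{p=0}^{n-1}z^pF_p$.
Then $X:=[x^\top F_pF_q^\top x]_{p,q=0}^{n-1}$ is $\TN_r$ for every
$x\in\R^n$.
\end{corollary}

\begin{proof}
Assume $x\ne0$. By the binomial theorem, the first $r$ powers of
$B+\delta I$ have positive definite symmetric parts when $\delta>0$. This is
an open condition. By continuity we may therefore assume that $B$ satisfies
it and that $(S,x)$ is controllable, where $S:=-B^\top$.

Let $A$ be the companion matrix of $\det(zI-S)$. There is a nonsingular $T$
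with $TA=ST$ and $T\eps_n=x$. From $\adj(zI-S)=\sum_pz^{p-1}h_p(S)$ we get
$T\eps_p=h_p(S)x=F_{p-1}^\top x$. Thus $X=T^\top T\succ0$ and
$\cL_j(X)=T^\top(B^j+(B^j)^\top)T\succ0$ for $j\le r$, so
Theorem~\ref{thm:powers} applies.
\end{proof}

\section{The sector condition for the iterates}\label{sec:sector}

\subsection{Sufficiency}

\begin{theorem}\label{thm:sufficient}
Let $1\le r\le n-1$ and $k\ge3$, and suppose that \eqref{eq:condition} holds
with $\theta=\theta(A)$. Then $X_k(R)$ is $\TN_r$ for every $R\succeq0$, and
$\TP_r$ for every $R\succ0$. In particular, these conclusions hold under
\eqref{eq:simple-bound}.
\end{theorem}

\begin{proof}
Let $R\succeq0$, and suppose first that
$M=V\diag(\mu_1,\dots,\mu_n)V^{-1}$ has simple eigenvalues. By
\eqref{eq:recursion},
\begin{equation}\label{eq:modal}
 [V^*X_k(R)V]_{pq}=\frac{[V^*RV]_{pq}}{(\bar\mu_p+\mu_q)^k}.
\end{equation}
Hence $V^*\cL_j(X_k(R))V$ is the entrywise product of $V^*RV$ and
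$\overline{\Pi_j}$. Lemma~\ref{lem:pick} and the Schur product theorem give
\begin{equation}\label{eq:common}
 \cL_j(X_k(R))\succeq0\qquad(1\le j\le r).
\end{equation}
Multiple eigenvalues of $M$ can be separated by small shifts to the right,
equal on conjugate pairs. This does not increase $\theta(A)$, so
\eqref{eq:common} holds in general by continuity.
Theorem~\ref{thm:powers}(ii) now gives the first assertion.

The map $R\mapsto X_k(R)$ is a linear bijection of $\Sn$. If $R\succ0$, then
$X_k(R)=X_k(R')+\delta Y$ with $R'\succeq0$ for small $\delta>0$, where $Y$
is as in \eqref{eq:Y}. By \eqref{eq:common} for $R'$,
Theorem~\ref{thm:powers}(i) applies to $X_k(R)$.

Finally, $\gamma:=\arccos\frac{k-2}{k-2+2n}$ satisfies
$\gamma^2/2\le\sec\gamma-1=2n/(k-2)$. Therefore \eqref{eq:simple-bound}
implies \eqref{eq:condition}.
\end{proof}

\subsection{Necessity}

The obstructions come from the minors in the upper right corner. Let
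$D:=d/dt$ and $N:=-D$. For a monic real divisor $b$ of $a$, let $\cE_b$ be
the space of real solutions of $b(D)f=0$. It is invariant under $N$, and
$\det(N|_{\cE_b})=b(0)>0$. We give $\cE_a$ the inner product
\[
 \langle f,g\rangle:=\int_0^\infty\frac{t^{k-1}}{(k-1)!}\,f(t)g(t)\,dt .
\]

\begin{proposition}\label{prop:necessary}
Let $2\le j\le n-1$, and suppose that $A$ has $\Prop(k,j)$. Let $b$ be a
monic real divisor of $a$. Then $\langle u,N^ju\rangle\ge0$ in each of the
following cases:
\begin{enumerate}
\item[(i)] $\deg b=j+1$ and $u\in\cE_b$;
\item[(ii)] $\deg b=j-1$, $b$ is coprime to $a/b$, and $u\in\cE_a$ is
orthogonal to $\cE_b$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a subspace $\cV\subset\cE_a$ with basis $y_1,\dots,y_j$, let
\[
 d(\cV):=\frac{\det[\langle y_p,N^jy_q\rangle]}{\det[\langle y_p,y_q\rangle]}
\]
be the determinant of the compression of $N^j$ to $\cV$. It is independent
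of the basis and continuous in $\cV$. We first show that
\begin{equation}\label{eq:krylov}
 d(\cV)\ge0\quad\text{if }\cV=\spn(y,Ny,\dots,N^{j-1}y)
 \text{ has dimension }j .
\end{equation}

Put $f:=D^jy$. Since $(A,\eps_n)$ is controllable, $f=c^\top e^{At}\eps_n$
for some $c\in\R^n$. By \eqref{eq:integral}, $X_k(cc^\top)$ is the Gram
matrix of the functions $f_p:=c^\top e^{At}\eps_p=h_p(D)f$. The operator $D$
is invertible on $\cE_a$, and $a(D)f=0$ gives
\[
 f_p=-\bigl(\sigma_nD^{-p}+\sigma_{n-1}D^{-p+1}+\dots
 +\sigma_{n-p+1}D^{-1}\bigr)f .
\]
Consider the minor with rows $1,\dots,j$ and columns $n-j+1,\dots,n$. Set
$y_p:=D^{-p}f=D^{j-p}y$ for $1\le p\le j$; these functions form a basis of
$\cV$. Unit triangular row operations replace $f_p$ by $-\sigma_ny_p$. Unit
triangular column operations replace $f_{n-j+q}$ by $D^{j-q}f=D^jy_q$. The
minor therefore equals
\[
 (-\sigma_n)^j\det[\langle y_p,D^jy_q\rangle]
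 =\sigma_n^j\det[\langle y_p,N^jy_q\rangle].
\]
It is nonnegative by hypothesis and $\sigma_n>0$, which proves
\eqref{eq:krylov}.

\medskip
(i) Take a unit vector $u\in\cE_b$, and let $\ell:=\langle u,\cdot\rangle$ on
$\cE_b$. For a dense set of such $u$, the functionals
$\ell,\ell N,\dots,\ell N^j$ are independent. Indeed, this is the
nonvanishing of a homogeneous polynomial in $\ell$, and it holds for
$\ell(f)=f(0)$. For these $u$, choose $y\in\cE_b$ with $\ell(N^py)=0$ for
$0\le p<j$ and $\ell(N^jy)=1$. The vectors $y,\dots,N^{j-1}y$ are
independent, because $\ell(N^{j-m}Q(N)y)=1$ for every monic polynomial $Q$
of degree $m<j$. They thus span $\cE_b\cap u^\perp$. By \eqref{eq:krylov}
and the cofactor formula for an inverse,
\[
 0\le d(\cE_b\cap u^\perp)=b(0)^j\,\langle u,N^{-j}u\rangle .
\]
By density and homogeneity, $\langle u,N^{-j}u\rangle\ge0$ on all of
$\cE_b$. Now replace $u$ by $N^ju$.

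\medskip
(ii) We may take $u$ of unit norm. By coprimality,
$\cE_a=\cE_b\oplus\cE_{a/b}$ and $b(D)$ is invertible on $\cE_{a/b}$. Hence
there is $v\in\cE_a$ with $b(D)v-u\in\cE_b$. Let $y_0$ be a cyclic vector of
$N$ on $\cE_b$, and put $y:=y_0+\delta v$ with $\delta\ne0$. Since
$b(D)y=\delta\,b(D)v$,
\[
 \spn(y,\dots,N^{j-1}y)=\spn\bigl(y,\dots,N^{j-2}y,\ b(D)v\bigr).
\]
As $\delta\to0$, the $j$ vectors on the right tend to a basis of
$\cE_b\oplus\R u$. The compression of $N^j$ to this space is block
triangular, so \eqref{eq:krylov} gives
$0\le d(\cE_b\oplus\R u)=b(0)^j\langle u,N^ju\rangle$.
\end{proof}

\begin{theorem}\label{thm:sector}
Let $2\le r\le n-1$, and suppose that $r$ is odd or that $A$ has a real
eigenvalue. Then $A$ has $\Prop(k,r)$ for some $k$ if and only if
$\theta(A)<\pi/(2r)$.

In particular, for every real Hurwitz companion matrix of order $n\ge3$,
there is a $k$ such that all minors of $X_k(R)$ are nonnegative for all
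$R\succeq0$ if and only if $\theta(A)<\pi/(2n-2)$.
\end{theorem}

\begin{proof}
Sufficiency is contained in Theorem~\ref{thm:sufficient}. Conversely,
suppose that $\Prop(k,r)$ holds and that $M$ has an eigenvalue $\mu$ with
$\phi:=\arg\mu\in[\frac{\pi}{2r},\frac\pi2)$. If $A$ has a real eigenvalue,
let $j$ be the least integer with $j\phi\ge\pi/2$; otherwise let $j$ be the
least such odd integer. In both cases $2\le j\le r$ and
$j\phi<\pi/2+2\phi<3\pi/2$, so $\Re\mu^j\le0$.

The polynomial $a(s)/((s+\mu)(s+\bar\mu))$ has degree $n-2\ge j-1$. Either it
has a real zero or $j-1$ is even, so it has a real divisor of degree $j-1$.
Thus $a$ has a monic real divisor $b$ of degree $j+1$ with $b(-\mu)=0$. By
Proposition~\ref{prop:necessary}(i), the symmetric form
\[
 \mathcal B(f,g):=\langle N^jf,g\rangle+\langle f,N^jg\rangle
\]
is positive semidefinite on $\cE_b$. Extend it complex-bilinearly, and write
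$u:=e^{-\mu t}=u_1+\ii u_2$ with $u_1,u_2\in\cE_b$. Then
\[
 \mathcal B(u_1,u_1)+\mathcal B(u_2,u_2)=\mathcal B(u,\bar u)
 =\frac{2\Re\mu^j}{(2\Re\mu)^k}\le0 .
\]
Hence $\mathcal B$ vanishes on the span of $u_1$ and $u_2$. This contradicts
$\mathcal B(u,u)=2\mu^j/(2\mu)^k\ne0$.

For the last assertion take $r=n-1$. Either $r$ is odd, or $n$ is odd and
$A$ has a real eigenvalue. The minor of order $n$ is nonnegative because
$X_k(R)\succeq0$.
\end{proof}

\subsection{Even orders without real eigenvalues}\label{sec:exception}

The first hypothesis on $r$ and $A$ in Theorem~\ref{thm:sector} cannot be
dropped. Take $r=2$ and
\[
 a(s)=(s^2+2s+2)(s^2+4s+8),
\]
so that $\theta(A)=\pi/4$ and there is no real eigenvalue. We show that
$\Prop(k,2)$ nevertheless holds for some $k$.

Otherwise there are $R_k\succeq0$ such that $X_k(R_k)$ has trace one and is
not $\TN_2$. A subsequence converges to a nonzero $X\succeq0$ that is not
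$\TP_2$. By \eqref{eq:modal}, the matrix $\hat X:=V^*X_k(R_k)V$ satisfies
\[
 |\hat X_{pq}|^2\le\hat X_{pp}\hat X_{qq}
 \left(\frac{4\,\Re\mu_p\,\Re\mu_q}{|\bar\mu_p+\mu_q|^2}\right)^k ,
\]
and the ratio in parentheses is less than one for $p\ne q$. Hence $V^*XV$ is
diagonal. The rows of $V^{-1}$ are proportional to the coefficient vectors
of the polynomials $a(s)/(s+\mu_q)$, namely
\[
 (8,12,5,1)\pm\ii(8,4,1,0),\qquad (4,6,4,1)\pm\ii(4,4,2,0).
\]
Since $X$ is real, there are $c_1,c_2\ge0$, not both zero, with
\[
 X=c_1\begin{bmatrix}128&128&48&8\\128&160&64&12\\48&64&26&5\\8&12&5&1\end{bmatrix}
 +c_2\begin{bmatrix}32&40&24&4\\40&52&32&6\\24&32&20&4\\4&6&4&1\end{bmatrix}.
\]
All entries are positive, and the contiguous principal $2\times2$ blocks of
both matrices are positive definite. Up to symmetry, the other contiguous
minors of $X$ of order two are
\[
 32(2c_1+c_2)(8c_1+c_2),\qquad16(2c_1+c_2)^2,\qquad4(2c_1+c_2)(c_1+2c_2).
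\]
By Fekete's criterion $X$ is $\TP_2$, a contradiction.

\section{The number of iterations for real spectra}\label{sec:number}

For $2\le r\le n-1$, let $k_*(n,r)$ be the least $k$ such that every Hurwitz
companion matrix of order $n$ with real spectrum has $\Prop(k,r)$. It is
finite by Theorem~\ref{thm:sufficient}. We show that the bound given by
\eqref{eq:condition} is asymptotically exact, using spectra clustered at one
point.

Let $L_i^{(k-1)}$ be the Laguerre polynomials, and let $\ell_i$ be the
function $L_i^{(k-1)}(2t)e^{-t}$ divided by its norm. Then
$\ell_0,\dots,\ell_{m-1}$ is an orthonormal basis of $\cE_{(s+1)^m}$. The
squared norms before normalization are proportional to $\Gamma(i+k)/i!$, and
$(L_i^{(k-1)})'=-\sum_{l<i}L_l^{(k-1)}$; see \cite[Section 5.1]{Szego}.
Consequently, on this space,
\begin{equation}\label{eq:laguerre}
 N=(I+W)(I-W)^{-1},\qquad W\ell_0=0,\quad
 W\ell_i=\sqrt{\frac{i}{i+k-1}}\;\ell_{i-1}\quad(i\ge1).
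\end{equation}

\begin{theorem}\label{thm:asymptotic}
As $n\to\infty$, uniformly in $2\le r\le n-1$,
\[
 k_*(n,r)=(1+o(1))\,\frac{2n}{\sec\frac{\pi}{2r}-1}.
\]
In particular, $k_*(n,2)\sim2(1+\sqrt2)\,n$ and
$k_*(n,n-1)\sim16n^3/\pi^2$.
\end{theorem}

\begin{proof}
Put $\omega:=\pi/(2r)\le\pi/4$ and $K:=2n/(\sec\omega-1)$. Since
$\sec\omega-1\le\omega^2$, we have $K\ge2n/\omega^2>n$. Fix
$\delta\in(0,1)$.

\medskip
\noindent\textit{Upper bound.}
Let $k:=2+\lceil(1+\delta)K\rceil$ and $\gamma:=\arccos\frac{k-2}{k-2+2n}$.
Then $\sec\gamma-1\le(\sec\omega-1)/(1+\delta)$. By convexity of the secant,
\[
 \omega-\gamma\ge\frac{\sec\omega-\sec\gamma}{\sec\omega\tan\omega}
 \ge\frac{\delta}{1+\delta}\cos\omega\tan\frac\omega2
 \ge\frac{\delta\omega}{6}.
\]
For $n\ge45/\delta^2$ we also have
\[
 \frac{\pi}{2\sqrt{k-2}}\le\frac{\pi\omega}{2\sqrt{2n}}<\frac{\delta\omega}{6}.
\]
Thus \eqref{eq:condition} holds with $\theta=0$, and
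$k_*(n,r)\le(1+\delta)K+3$ for these $n$ and all $r$.

\medskip
\noindent\textit{Lower bound.}
Suppose that $k_*(n,r)\le(1-\delta)K$ along a sequence of pairs $(n,r)$ with
$n\to\infty$, and put $k:=\lfloor(1-\delta)K\rfloor$. By monotonicity in
$k$, every Hurwitz companion matrix of order $n$ with real spectrum has
$\Prop(k,r)$.

If $r\ge n-\sqrt n$, apply Proposition~\ref{prop:necessary}(i) to
$a=(s+1)^n$. It gives $\langle u,N^ru\rangle\ge0$ on
$\spn(\ell_0,\dots,\ell_r)$. In this case set $m:=r+1$.

If $r<n-\sqrt n$, apply Proposition~\ref{prop:necessary}(ii) to
\[
 b=(s+1+\eta)^{r-1},\qquad a=b\,(s+1)^{n-r+1},\qquad\eta>0 .
\]
Identify $\cE_a$ with $\R^n$ through initial data. The inner product, the
operator $N$ and the subspace $\cE_b$ are then continuous in $\eta\ge0$.
Letting $\eta\to0$ gives $\langle u,N^ru\rangle\ge0$ on
$\spn(\ell_{r-1},\dots,\ell_{n-1})$. In this case set $m:=n$.

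In either case $m/n\to1$. Moreover, for each fixed $L$ and all large $n$,
the compression of $N^r$ to $\spn(\ell_{m-L},\dots,\ell_{m-1})$ is
accretive. Let $W_L$ be the corresponding diagonal block of $W$. Since $W$
is triangular, \eqref{eq:laguerre} shows that this compression is
\begin{equation}\label{eq:block}
 \exp(2r\artanh W_L),\qquad W_L=w\,(Z_L+o(1)),\qquad
 w:=\sqrt{\frac{n}{n+k}},
\end{equation}
where $Z_L$ is the nilpotent Jordan block of order $L$. All power series in
$W_L$ terminate after $L$ terms.

The definition of $K$ gives $\tan^2(\omega/2)=n/(n+K)$. Since $K>n$, for
large $n$ we obtain
\[
 \frac{1}{1-\delta/2}\le\frac{n+K}{n+k}=\frac{w^2}{\tan^2(\omega/2)}
 \le\frac1{1-\delta}.
\]
Pass to a subsequence along which $w/\tan(\omega/2)\to q\in(1,\infty)$ and
$r$ is either constant or tends to infinity. In the first case
$w\to w_0:=q\tan(\omega/2)\le1$. In the second, $w\to0$ and
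$2rw\to q\pi/2$. The matrices in \eqref{eq:block} therefore converge to
$\Phi(Z_L)$, where, respectively,
\[
 \Phi(\zeta):=\exp\bigl(2r\artanh(w_0\zeta)\bigr)
 \qquad\text{or}\qquad
 \Phi(\zeta):=\exp(q\pi\zeta/2).
\]

Thus the Toeplitz matrices $\Phi(Z_L)+\Phi(Z_L)^\top$ are positive
semidefinite for all $L$. By the Carath\'eodory--Toeplitz theorem, this
means that $\Re\Phi\ge0$ on the open unit disc. But
$\Phi(\ii y)=e^{\ii\alpha(y)}$ for $0\le y<1$, with
$\alpha(y)=2r\arctan(w_0y)$ or $\alpha(y)=q\pi y/2$. In both cases $\alpha$
is continuous, $\alpha(0)=0$, and $\alpha(1)>\pi/2$ because $q>1$. Hence
$\Re\Phi(\ii y)<0$ for some $y\in(0,1)$, a contradiction.
\end{proof}

For an individual matrix the threshold can sometimes be found exactly. Let
$a=(s+1)^3$. Then $N^2=I+4W+8W^2$ has symmetric part
\[
 \begin{bmatrix}1&\alpha&\alpha\beta\\ \alpha&1&\beta\\
 \alpha\beta&\beta&1\end{bmatrix},\qquad
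 \alpha=\sqrt{\frac4k},\quad\beta=\sqrt{\frac{8}{k+1}} .
\]
Its determinant is $(1-\alpha^2)(1-\beta^2)$, and it is positive
semidefinite exactly when $k\ge7$. By Proposition~\ref{prop:necessary}(i),
$\Prop(k,2)$ fails for $k\le6$. For $k\ge7$, the identity
\[
 x^\top\cL_2(X_k(cc^\top))x=2\langle u,N^2u\rangle,\qquad u=c^\top e^{At}x,
\]
gives $\cL_2(X_k(R))\succeq0$ for all $R\succeq0$. Also
$\cL_1(X_k)=X_{k-1}\succeq0$, so Theorem~\ref{thm:powers}(ii) applies. For
this matrix, exactly seven iterations are needed to make all minors
nonnegative for every $R\succeq0$.

\section{Control and filtering interpretations}\label{sec:interpretation}

\subsection{Time-weighted costs and damping}

By \eqref{eq:integral}, $x_0^\top X_k(R)x_0$ is the quadratic cost of the
trajectory starting at $x_0$, with time weight $t^{k-1}/(k-1)!$. The
condition $\theta(A)<\pi/(2r)$ says that every oscillatory mode has damping
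ratio greater than $\cos\frac{\pi}{2r}$. For $r=1$ this is stability. For
$r=2$ the threshold is $1/\sqrt2$, the damping ratio at which the resonance
peak of a second-order system disappears.

A $\TP_r$ matrix does not increase the number of sign changes of a vector
that has at most $r-1$ of them \cite[Chapter 5]{Karlin}. Suppose that
$R\succ0$ and that the hypotheses of Theorem~\ref{thm:sufficient} hold. If
$x_0$ has $d\le r-1$ sign changes, then the gradient $2X_k(R)x_0$ of the
cost has at most $d$. For $d=0$ this gives the monotonicity of the cost on
the nonnegative orthant, observed for $k=1$ in \cite{FerranteA}.

\subsection{Cascades of identical filters}

Let $w_t$ be a standard vector Wiener process, and consider the cascade
\[
 d\xi_1=A^\top\xi_1\,dt+\Gamma\,dw_t,\qquad
 \dot\xi_i=A^\top\xi_i+\xi_{i-1}\quad(2\le i\le m).
\]
The impulse response of the last stage is
$t^{m-1}e^{A^\top t}\Gamma/(m-1)!$, so its stationary covariance is
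\[
 \binom{2m-2}{m-1}X_{2m-1}(\Gamma\Gamma^\top).
\]
By \cite{FerranteB,WCC}, one stage produces nonnegative correlations,
whatever the noise matrix $\Gamma$. By Theorem~\ref{thm:asymptotic}, for
real poles the worst-case number of stages needed to make all minors of the
covariance nonnegative is asymptotic to $8n^3/\pi^2$.

\section{Conclusions}\label{sec:conclusions}

Iterating the Lyapunov solution operator of a companion matrix makes the
minors of order at most $r$ nonnegative when the spectrum of $-A$ lies in the
open sector of half-angle $\pi/(2r)$. The reason is that high iterates are
common Lyapunov matrices for the first $r$ powers of $-A$. For
$2\le r\le n-1$, the sector is also necessary if $r$ is odd or there is a
real eigenvalue, and for real spectra the worst-case number of iterations
has been found to leading order.

Two questions remain. We have not determined $k_*(n,r)$ exactly for finite
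$n$. Also, when $r$ is even and $A$ has no real eigenvalue, our results show
only that $\theta(A)<\pi/(2r)$ is sufficient and $\theta(A)<\pi/(2r-2)$ is
necessary. Section~\ref{sec:exception} shows that the exact criterion in
that case is not the first of these conditions.

\end{document}
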